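\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\sech}{sech}
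\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[Analytic Gaussian processes with drift]{Efficient estimation for trifractional and related analytic Gaussian processes with drift at irregular discrete observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider exact observations of a Gaussian process with drift. After a change of time and a modulation, the noise is stationary, with a regular spectral density asymptotic to a multiple of $|\lambda|^{\beta}e^{-a|\lambda|}$. Trifractional Brownian motion and the rational quadratic kernel are examples. The drift, the scale and both shape parameters are unknown, the last two lying inside a known compact rectangle. The $n$ observation points are distinct and of size at most $n^{o(1)}$ (in logarithmic time for the trifractional process), and no spacing condition is imposed. We prove a Whittle-type formula for the Fisher information, in which the design is replaced by its harmonic measure on the boundary of the strip where the paths are analytic. We deduce local asymptotic normality, efficiency of the global maximum likelihood estimator, strong consistency for the covariance parameters, and a Berry--Esseen bound $n^{-1/2+o(1)}$ over half-spaces. For the trifractional process at equidistant times, $H$ is estimated at the rate $n^{3/2}$ and $K$ at the rate $n^{1/2}$, with an explicit limit covariance.

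\medskip
\noindent{\bf Keywords:} maximum likelihood; trifractional Brownian motion; rational quadratic kernel; local asymptotic normality; harmonic measure.
\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

Consider the model
\begin{equation}\label{M1}
X_t=\mu t+\sigma G_t,\qquad t\ge 0,
\end{equation}
where $G$ is a centred Gaussian process and $X$ is observed at times $0<t_1<\dots<t_n$.

If the covariance of $G$ is known, the maximum likelihood estimators of $\mu$ and $\sigma^2$ are explicit. They were studied by Hu et al.\ \cite{HNXZ} for fractional Brownian motion and by Kuang and Liu \cite{KL} for sub-fractional Brownian motion; see also \cite{MRS,AMA}. Luo \cite{Luo} showed that nine families of kernels give a nonsingular covariance matrix at any distinct times. From this he derived a central limit theorem and a Berry--Esseen bound that need no condition on the spacing of the times.

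These kernels contain shape parameters, which are usually unknown as well. We ask whether a theory without spacing conditions survives when they are estimated. We answer this for the first kernel of \cite{Luo}, which up to a constant factor is
\begin{equation}\label{tri}
R(s,t)=\int_0^\infty(1-e^{-us^{2H}})(1-e^{-ut^{2H}})\frac{\mathrm{d}u}{u^{1+K}},\qquad H>0,\quad 0<K<2.
\end{equation}
For $K\ne1$ it equals $K^{-1}\Gamma(1-K)[s^{2HK}+t^{2HK}-(s^{2H}+t^{2H})^K]$. Lei and Nualart \cite{LN} introduced this process to account for the difference between fractional and bifractional Brownian motion. It is called trifractional Brownian motion in \cite{Ma}. It is the only one of the nine whose paths are analytic on $(0,\infty)$.

Likelihood theory with unknown shape is well developed for processes of finite smoothness. See \cite{Dah89,BF,CM,TYZ} for stationary sequences and arrays, and \cite{KKM,SW,Infill} for Mat\'ern-type fields on a fixed domain. There the information about the shape comes from neighbouring observations and is limited by the sampling frequency. For an analytic process this picture fails: a cluster of observations carries information about the path far outside the cluster. For the squared exponential kernel, whose paths are entire, likelihood estimation is studied in \cite{LL,XS} and recently by Qaqish, Banerjee and Li \cite{QBL}. We know of no limit law for the estimated shape parameters of \eqref{tri}, or of the rational quadratic kernel on a fixed interval, even on a regular grid.

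We work with a model that contains both. Let $Z$ be a centred stationary Gaussian process with
\[
\E Z(x)Z(y)=\frac1{2\pi}\int e^{i\lambda(x-y)}\phi(\lambda)\dd\lambda .
\]
The even function $\phi$ and a real number $\gamma$ are known functions of $(\beta,a)$, which ranges over a compact rectangle $\Theta\subset\R\times(0,\infty)$. We observe
\begin{equation}\label{M2}
\bY=\bF\mu+\sigma\big(e^{\gamma x_j}Z(x_j)\big)_{j\le n},
\end{equation}
where $\bF$ is a known $n\times p$ matrix, $p$ is fixed, $\mu\in\R^p$ and $\sigma>0$. Model \eqref{M1} with kernel \eqref{tri} is the case $x_j=\log t_j$, $\gamma=HK$, $\bF=(t_1,\dots,t_n)^\top$. Further columns of $\bF$ allow an intercept or other regressors.

\begin{hyp}\label{H1}
The quantities $\gamma$, $\phi(\lambda)$ for $\lambda\neq0$, and a factor $\kappa>0$ are $C^3$ functions of $(\beta,a)\in\Theta$. There is a constant $C_0$ such that, for every partial derivative $\partial^m$ in $(\beta,a)$ of order $0\le|m|\le3$:
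\begin{enumerate}
\item[(i)] for $|\lambda|\ge1$, $\phi(\lambda)=\kappa|\lambda|^{\beta}e^{-a|\lambda|+\psi(\lambda)}$ with $|\partial^m\psi(\lambda)|\le C_0/|\lambda|$;
\item[(ii)] $\phi\ge1/C_0$ on $[-1,1]$, and $\int_{-1}^1\sup_\Theta|\partial^m\phi|\dd\lambda\le C_0$;
\item[(iii)] either $\gamma\equiv0$, or $\log\phi$ is $C_0$-Lipschitz in $\lambda$ for all $(\beta,a)\in\Theta$.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{H2}
The points $x_1,\dots,x_n$ are nonrandom and distinct, they may depend on $n$, and $\max_j|x_j|=O(n^\epsilon)$ for every $\epsilon>0$. The matrix $\bF$ has rank $p$.
\end{hyp}

Hypothesis \ref{H2} admits every design in a fixed interval, however clustered. In model \eqref{M1} it admits every design with $n^{-C}\le t_1<\dots<t_n\le n^C$.

\begin{thm}\label{T1}
Hypothesis \ref{H1} holds for the following kernels, on every compact rectangle of the stated parameter ranges.
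\begin{enumerate}
\item The kernel \eqref{tri} in the variable $x=\log t$, with $a=\pi/(2H)$, $\beta=-1-K$, $\gamma=HK$.
\item The rational quadratic kernel $(1+(x-y)^2/a^2)^{-\alpha}$, $a,\alpha>0$, with $\beta=\alpha-1$, $\gamma=0$.
\item The kernel $\sech^{\alpha}(\pi(x-y)/(2a))$, $a,\alpha>0$, with $\beta=\alpha-1$, $\gamma=0$.
\end{enumerate}
\end{thm}

Put $v=\log(\sigma^2\kappa)$ and $\theta=(v,\beta,a)\in\R\times\Theta$. Let $\bV_\theta$ be the covariance matrix of $\bY$. Up to a constant, the log-likelihood is
\begin{equation}\label{lik}
\mathcal L_n(\mu,\theta)=-\tfrac12\log\det\bV_\theta-\tfrac12(\bY-\bF\mu)^\top\bV_\theta^{-1}(\bY-\bF\mu).
\end{equation}
The Fisher information is block diagonal, with blocks
\[
\bM_n=\bF^\top\bV_\theta^{-1}\bF,\qquad
\bI_n=\Big(\tfrac12\tr\big(\bV_\theta^{-1}\,\partial_k\bV_\theta\,\bV_\theta^{-1}\,\partial_l\bV_\theta\big)\Big)_{k,l\le3}.
\]
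Define
\begin{gather}
\Omega(x)=\frac\pi a\sum_{j=1}^n\sech\frac{\pi(x-x_j)}a,\qquad
\cR=\{(x,\lambda)\in\R^2:|\lambda|\le\Omega(x)\},\label{Om}\\
S_\theta(x,\lambda)=v+\beta\log|\lambda|-a|\lambda|+2\gamma x .\notag
\end{gather}

\begin{thm}\label{T2}
Assume Hypotheses \ref{H1} and \ref{H2}, and let
\[
\bJ_n=\frac1{4\pi}\iint_{\cR}\nabla_\theta S_\theta\,(\nabla_\theta S_\theta)^\top\dd x\dd\lambda .
\]
There is $c>0$, depending only on $\Theta$, such that
$\|\bJ_n^{-1/2}\bI_n\bJ_n^{-1/2}-\mathrm{Id}\|=O(n^{-c})$, uniformly in $\theta\in\R\times\Theta$.
\end{thm}

The matrix $\bJ_n$ has the form of Whittle's information for a locally stationary process \cite{Dah00}, with $\Omega(x)$ in the role of the Nyquist frequency. But $\Omega/\pi$ is not the density of the observation points. The paths of $Z$ are analytic in the strip $|\operatorname{Im}z|<a/2$, and $\Omega/(2\pi)$ is the density, on each edge of that strip, of the sum of the harmonic measures seen from $x_1,\dots,x_n$.

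\begin{thm}\label{T3}
Assume Hypotheses \ref{H1} and \ref{H2}, and let the true $(\beta,a)$ be interior to $\Theta$. Let $(\hat\mu_n,\hat\theta_n)$ be any measurable global maximizer of \eqref{lik} over $\R^p\times\R\times\Theta$, and put
\[
W_n=\big(\bM_n^{1/2}(\hat\mu_n-\mu),\ \bI_n^{1/2}(\hat\theta_n-\theta)\big)\in\R^{p+3}.
\]
Then the following hold for every $\epsilon>0$.
\begin{enumerate}
\item Almost surely, for all large $n$,
\[
|\hat a_n-a|\le n^{-3/2+\epsilon},\qquad|\hat\beta_n-\beta|+|\hat\sigma_n^2-\sigma^2|\le n^{-1/2+\epsilon},\qquad|\bM_n^{1/2}(\hat\mu_n-\mu)|\le n^\epsilon .
\]
\item With $\Phi$ the standard normal distribution function,
\[
\sup_{|u|=1}\sup_{z\in\R}\big|P(u^\top W_n\le z)-\Phi(z)\big|=O(n^{-1/2+\epsilon}).
\]
In particular $W_n\to N_{p+3}(0,\mathrm{Id})$ in law.
\item For every $h=(h_1,h_2)\in\R^p\times\R^3$,
\[
\mathcal L_n(\mu+\bM_n^{-1/2}h_1,\theta+\bI_n^{-1/2}h_2)-\mathcal L_n(\mu,\theta)=h^\top W_n-\tfrac12|h|^2+o_P(1).
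\]
Thus the model is locally asymptotically normal, and the estimator is efficient in the sense of H\'ajek's convolution theorem.
\item Suppose also that, for some real $c_n$, the measures $n^{-1}\sum_j\delta_{x_j-c_n}$ converge weakly, together with their second moments, to a law $\nu$ with finite second moment. Let $(\mathsf x,\mathsf y)$ be uniformly distributed on
\begin{equation}\label{limreg}
\Big\{(x,y):0<y<\frac\pi a\int\sech\frac{\pi(x-s)}a\,\nu(\mathrm{d}s)\Big\},
\end{equation}
and let $\Sigma$ be the covariance matrix of $(\log\mathsf y+2(\partial_\beta\gamma)\mathsf x,\ -\mathsf y)$. Then
\[
\big(n^{1/2}(\hat\beta_n-\beta),\ n^{3/2}(\hat a_n-a)\big)\stackrel{law}{\longrightarrow}N_2(0,2\Sigma^{-1}).
\]
\end{enumerate}
\end{thm}

\begin{corollary}\label{C1}
In model \eqref{M1} with kernel \eqref{tri}, maximize the likelihood over $\mu\in\R$, $\sigma>0$ and a compact rectangle of $(0,\infty)\times(0,2)$ that has the true $(H,K)$ in its interior. Let $t_j=\delta_nj^{\alpha}$, where $\alpha>0$ and $|\log\delta_n|=O(\log n)$. Then $(\hat\sigma_n^2,\hat H_n,\hat K_n)$ is strongly consistent, and
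\[
\big(n^{1/2}(\hat K_n-K),\ n^{3/2}(\hat H_n-H)\big)\stackrel{law}{\longrightarrow}N_2(0,2\Sigma_H^{-1}).
\]
Here $\Sigma_H$ is the covariance matrix of $(2H\mathsf x-\log\mathsf y,\ \pi\mathsf y/(2H^2))$, with $(\mathsf x,\mathsf y)$ uniform on the region $0<y<2H\int_0^1\sech(2H(x-\alpha\log s))\dd s$. If $HK<1$ and $\delta_n$ is constant, then $\hat\mu_n$ is strongly consistent too.
\end{corollary}

\begin{remark}
(a) The case $\nu=\delta_0$ is allowed in Theorem \ref{T3}(4). So the rates $n^{1/2}$ and $n^{3/2}$ persist when all the points lie in a window that shrinks arbitrarily fast.

(b) Some restriction on the spread of the points is necessary. When $\gamma=0$, sufficiently distant observations are nearly independent and reveal only the variance. We do not claim that $n^{o(1)}$ is the weakest restriction.

(c) As in \cite{Luo}, the observations are exact. Nothing is claimed for data with measurement or rounding error.
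\end{remark}

The main step is Proposition \ref{P1}. It says that the projection onto the span of the observations is close to the time-frequency cut-off to $\cR$. We start from the classical Takenaka--Malmquist basis and its Christoffel--Darboux formula \cite{GMR}, which cover one special kernel. Szeg\H{o}-type theorems for multiplication operators in such bases appear in \cite{NHG,STZ}. Here we need unbounded Fourier multipliers, and spectral densities for which no explicit basis is available.

Section \ref{sec2} collects the tools. Sections \ref{sec3}, \ref{sec4} and \ref{sec5} prove Theorems \ref{T1}, \ref{T2} and \ref{T3}.

\section{Preliminary}\label{sec2}

Except in Section \ref{sec3}, both hypotheses are in force and $n$ is large. The positive constants $c,C$ do not depend on $n$ or $\theta$. We write $A\prec B$ if, for every $\epsilon>0$, we have $|A|\le n^\epsilon B$ for all large $n$, uniformly in $\theta$. For random $A$ this means that $P(|A|>n^\epsilon B)=O(n^{-k})$ for all $\epsilon,k>0$. A term that is $\prec B$ is written $O_\prec(B)$.

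In the proofs we use the coordinates
\[
\vartheta=(v,\beta,na).
\]
The derivatives $\partial_k$ and the matrices $\bI_n,\bJ_n$ are taken in these coordinates, and a subscript $\vartheta$ means the same as $\theta$. This changes $W_n$ and $\bJ_n^{-1/2}\bI_n\bJ_n^{-1/2}$ only by orthogonal transformations.

\subsection{Time-frequency operators}
Let $\hat u(\lambda)=\int e^{-i\lambda x}u(x)\dd x$, and let $g(D)$ be the operator on $L^2(\R)$ that multiplies $\hat u$ by $g$. For $s\in L^2(\R^2)$ put
\[
\Op(s)u(x)=\frac1{2\pi}\int e^{i\lambda x}s(x,\lambda)\hat u(\lambda)\dd\lambda .
\]
The definition and Plancherel's theorem give
\begin{equation}\label{op}
g_1(x)\Op(s)g_2(D)=\Op\big(g_1(x)\,s\,g_2(\lambda)\big),\qquad
\langle\Op(s_1),\Op(s_2)\rangle_{\HS}=\frac1{2\pi}\iint s_1\overline{s_2},
\end{equation}
where $\HS$ stands for Hilbert--Schmidt. Set
\[
Q=\Op(1_{\cR}),\qquad L=\max_j|x_j|+\log^2n\prec1 .
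\]
From \eqref{Om}, for some constant $C_1\geq1$,
\begin{equation}\label{Omb}
\Omega\le C_1n,\quad|\Omega'|\le C\Omega,\quad\int\Omega=\pi n,\quad\int_{|x|>L}(1+x^2)(\Omega+\sqrt\Omega)\dd x\le1 .
\end{equation}
In particular $\|Q\|_{\HS}^2=n$, and $\cR\cap\{|\lambda|\le s\}$ has area at most $CLs$ for $s\ge1$.

We write $\langle y\rangle_{r}^{s}$ for the point of $[r,s]$ nearest to $y$, and $\bar x=\langle x\rangle_{-L}^{L}$. For a bounded Lipschitz function $g$, put $|g|_n=\|g\|_\infty+n\operatorname{Lip}(g)$.

\begin{lem}\label{Lcomm}
For every Hilbert--Schmidt operator $\Pi$,
\[
\|[g(D),\Pi]\|_{\HS}\le C|g|_n(1+\|\Pi-Q\|_{\HS}),\qquad\|[\bar x,\Pi]\|_{\HS}\le CL(1+\|\Pi-Q\|_{\HS}).
\]
\end{lem}
\begin{proof}
It suffices to treat $\Pi=Q$. Conjugation by $e^{isD}$ translates the symbol in $x$, so
\[
\|[e^{isD},Q]\|_{\HS}^2=\frac1\pi\int|\Omega(x+s)-\Omega(x)|\dd x\le Cn|s| .
\]
In the Fourier representation, commuting with $g(D)$ multiplies the kernel of $Q$ by $g(\lambda)-g(\xi)$. The mean of $|e^{is\lambda}-e^{is\xi}|^2$ over $|s|\le1/n$ is at least
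\[
c\min(1,|\lambda-\xi|^2/n^2)\ge c|g(\lambda)-g(\xi)|^2/(4|g|_n^2).
\]
This proves the first bound.

The kernel of $[\bar x,Q]$ is $(\bar x-\bar y)\sin(\Omega(x)(x-y))/(\pi(x-y))$. The integral of its square in $y$ is at most $CL$, and also at most $CL^2\Omega(x)$. Use the former bound for $|x|\le L$ and the latter for $|x|>L$.
\end{proof}

Some interval $[x_*-1,x_*+1]$ with $|x_*|\le L$ contains at least $n/L$ of the points $x_j$. Hence there is $\Lambda=cn/L$ such that, for all $(\beta,a)\in\Theta$,
\begin{equation}\label{box}
\Omega(x)\ge3\Lambda\quad\text{for }|x-x_*|\le2 .
\end{equation}
Put $\cB=[x_*-1,x_*+1]\times[\Lambda,2\Lambda]\subset\cR$.

\begin{lem}\label{Lbox}
Let $z\in\R^4$ and $g=z_1+z_2\log\lambda-z_3\lambda/n+z_4x$. One of the functions $g$, $-g$ is at least $c|z|/L$ on a subset of $\cB$ of area at least $c\Lambda$. Consequently $\bJ_n\ge cnL^{-3}\,\mathrm{Id}$.
\end{lem}
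\begin{proof}
In the variables $s=x-x_*$ and $y=\lambda/\Lambda$ the box is $[-1,1]\times[1,2]$, and
\[
g=(z_1+z_2\log\Lambda+z_4x_*)+z_2\log y-z_3(\Lambda/n)y+z_4s .
\]
The new coefficient vector $\tilde z$ satisfies $|\tilde z|\ge c|z|/L$. The functions $1,\log y,y,s$ are linearly independent and Lipschitz on the fixed box. So $\max|g|\ge c|\tilde z|$ and $\operatorname{Lip}(g)\le C|\tilde z|$, which gives the first claim. For the second, apply the first to $z_1\partial_1S_\theta+z_2\partial_2S_\theta+z_3\partial_3S_\theta$.
\end{proof}

\subsection{Gaussian space}
Let $f_\theta=\sigma^2\phi=e^v\phi/\kappa$, and let $E$ be the complex span of the functions $\lambda\mapsto e^{-i\lambda x_j}$. Define $U_\theta:\mathbb C^n\to L^2(\R)$ by
\begin{equation}\label{U}
\widehat{U_\theta z}=q\sqrt{f_\theta},\qquad q(\lambda)=\sum_jz_je^{\gamma x_j}e^{-i\lambda x_j}.
\end{equation}
Then $U_\theta^*U_\theta=\bV_\theta$, and this matrix is nonsingular because $\dim E=n$. The map $U_\theta\bV_\theta^{-1/2}$ is an isometry onto $\cE_\theta=\{u:\hat u\in\sqrt\phi\,E\}$. The orthogonal projection onto $\cE_\theta$ is $\Pi_\theta=U_\theta\bV_\theta^{-1}U_\theta^*$. Thus
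\begin{equation}\label{interp}
y^*\bV_\theta^{-1}y=\|\Pi_\theta g\|^2\quad\text{when}\quad y_j=(U_\theta^*g)_j=\frac{e^{\gamma x_j}}{2\pi}\int e^{i\lambda x_j}\sqrt{f_\theta}\,\hat g\dd\lambda .
\end{equation}

We need three standard facts. Let $\varepsilon\sim N_n(0,\mathrm{Id})$ and let $A$ be a real symmetric matrix. First, hypercontractivity gives
\begin{equation}\label{hyper}
\varepsilon^\top A\varepsilon-\tr A\prec\|A\|_{\HS}.
\end{equation}

Second, suppose that $\xi=l^\top\varepsilon+\varepsilon^\top A\varepsilon-\tr A$ has variance $|l|^2+2\tr A^2=1$. The Malliavin--Stein inequality \cite[Theorem 5.1.3]{NP} bounds the Kolmogorov distance from $\xi$ to $N(0,1)$ by $\E|1-(l+2A\varepsilon)^\top(l+A\varepsilon)|$. Hence
\begin{equation}\label{stein}
\sup_z|P(\xi\le z)-\Phi(z)|\le(9|Al|^2+8\tr A^4)^{1/2}\le3\|A\| .
\end{equation}

Third, let $p_1,p_2$ be centred normal densities with covariances $V_1,V_2$, and let $\rho_i$ be the eigenvalues of $V_1^{-1}V_2$. Then
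\begin{equation}\label{aff}
\int\sqrt{p_1p_2}=\prod_i\cosh(\tfrac12\log\rho_i)^{-1/2}.
\end{equation}

\section{Proof of Theorem \ref{T1}}\label{sec3}

(1) The following computation is that of Lifshits and Volkova \cite[Section 4.3]{LV}. With $g(u)=e^{-Ku/2}(1-e^{-e^u})$,
\[
R(e^x,e^y)=e^{HK(x+y)}\int g(u+2Hx)g(u+2Hy)\dd u,\qquad\hat g(\xi)=-\Gamma(-K/2-i\xi).
\]
Therefore $\phi(\lambda)=(a/\pi)|\Gamma(s+ia\lambda/\pi)|^2$ with $s=-K/2\in(-1,0)$. This function is positive and smooth in $(s,a,\lambda)$. That gives (ii), and also (i) on bounded sets of $\lambda$.

By Stirling's formula,
\[
\Gamma(s+iy)\Gamma(s-iy)=2\pi y^{2s-1}e^{-\pi y}(1+O(1/|y|)),
\]
uniformly for bounded complex $s$ and $|\arg y|\le\pi/4$. Take $\kappa=2\pi(a/\pi)^{2s}$. For large $|\lambda|$, the function $\psi$ is then holomorphic and $O(1/|\lambda|)$ on a fixed complex neighbourhood of $\Theta$. Cauchy's estimates give (i). Finally, $\partial_\lambda\log\phi=-(2a/\pi)\operatorname{Im}(\Gamma'/\Gamma)(s+ia\lambda/\pi)$ is bounded, which is (iii).

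(2) Writing the kernel as a gamma mixture of Gaussian kernels, we get
\[
\phi(\lambda)=\frac{\sqrt\pi\,a}{\Gamma(\alpha)}\int_0^\infty u^{\alpha-3/2}e^{-u-a^2\lambda^2/(4u)}\dd u
=\frac{2\sqrt\pi\,a}{\Gamma(\alpha)}\Big(\frac{a|\lambda|}2\Big)^{\alpha-1/2}\mathcal K_{\alpha-1/2}(a|\lambda|),
\]
where $\mathcal K$ is the modified Bessel function. The expansion $\mathcal K_\nu(z)=\sqrt{\pi/(2z)}\,e^{-z}(1+O(1/|z|))$ is uniform for bounded complex $\nu$ and $|\arg z|\le\pi/4$. It gives (i) as before, with $\kappa=\pi a(a/2)^{\alpha-1}/\Gamma(\alpha)$.

On a complex neighbourhood of $\Theta$ we have, for some $0<\alpha_1<\alpha_2$,
\[
|\phi(\lambda)|\le C\int_0^\infty(u^{\alpha_1}+u^{\alpha_2})u^{-3/2}e^{-u-c\lambda^2/u}\dd u .
\]
The right side is integrable in $\lambda$. Cauchy's estimates and the monotonicity of $\phi$ in $|\lambda|$ give (ii).

(3) Here $\phi(\lambda)=2^\alpha a\,(\pi\Gamma(\alpha))^{-1}|\Gamma(\alpha/2+ia\lambda/\pi)|^2$. The argument of (1) applies with $s=\alpha/2$. \qed

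\section{Proof of Theorem \ref{T2}}\label{sec4}

We begin with the reference density $\phi^\circ(\lambda)=1/(2\cosh a\lambda)$. Put $\|q\|_\circ^2=(2\pi)^{-1}\int|q|^2\phi^\circ$. Let $\Pi^\circ$ be the projection onto $\cE^\circ=\{u:\hat u\in\sqrt{\phi^\circ}E\}$.

\begin{lem}\label{Lref}
For $q\in E$,
\begin{equation}\label{bern}
\|q'\|_\circ\le CL\|q\|_\circ,\qquad\int e^{2|\lambda|/n}|q|^2\phi^\circ\dd\lambda\le Cn\|q\|_\circ^2 .
\end{equation}
Moreover, $\|\Pi^\circ-Q\|_{\HS}^2\le CL\sqrt n$.
\end{lem}

\begin{proof}
\emph{An orthonormal basis.} Let $b=\pi/(2a)$ and $k(z)=(4a)^{-1}\sech(bz)$. For $q\in E$ put
\[
T_q(z)=\frac1{2\pi}\int e^{i\lambda z}q(\lambda)\phi^\circ(\lambda)\dd\lambda,\qquad|\operatorname{Im}z|<a .
\]
This map sends $e^{-i\lambda x_j}$ to $k(\cdot-x_j)$, and $\langle q,e^{-i\lambda x_j}\rangle_\circ=T_q(x_j)$. Define
\[
B_j(z)=\prod_{i\le j}\tanh b(z-x_i),\qquad T_j(z)=(4a)^{-1/2}B_{j-1}(z)\sech b(z-x_j).
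\]
The identity $1-\tanh s\tanh t=\cosh(s-t)\sech s\sech t$ and a telescoping sum give
\begin{equation}\label{CD}
\sum_{i\le j}T_i(z)T_i(w)=k(z-w)\big(1-B_j(z)B_j(w)\big).
\end{equation}

Apply the Gram--Schmidt procedure to the functions $e^{-i\lambda x_j}$. Suppose that the first $j-1$ resulting vectors have images $\pm T_1,\dots,\pm T_{j-1}$. By \eqref{CD}, the next residual has image $k(z-x_j)B_{j-1}(z)B_{j-1}(x_j)$. Its squared norm is the value $k(0)B_{j-1}(x_j)^2$ of this image at $x_j$. So the next normalized vector has image $\pm T_j$. Hence $T_1,\dots,T_n$ are the images of an orthonormal basis of $E$.

\emph{Boundary values.} Write $T^\pm(x)=T(x\mp ia/2)$ and $m_\pm=e^{\pm a\lambda/2}\sqrt{\phi^\circ}$, so that $m_+^2+m_-^2=1$. If $\hat u=q\sqrt{\phi^\circ}$, then $T_q^\pm=m_\pm(D)u$. Therefore
\begin{equation}\label{iso}
\|q\|_\circ^2=\|T_q^+\|^2+\|T_q^-\|^2,\qquad u=m_+(D)T_q^++m_-(D)T_q^- .
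\end{equation}
For real $s$ we have $|\tanh(s\mp i\pi/4)|=1$ and $|\sech(s\mp i\pi/4)|^2=2\sech2s$. The logarithmic derivative of $\tanh(s\mp i\pi/4)$ is $\pm2i\sech 2s$. It follows that
\begin{equation}\label{bdry}
\sum_j|T_j^\pm(x)|^2=\frac{\Omega(x)}{2\pi},\qquad B_n^\pm=e^{\pm i\Psi}\ \text{ with }\Psi\text{ real and }\Psi'=\Omega .
\end{equation}

\emph{Proof of \eqref{bern}.} By \eqref{bdry}, $|T_q^\pm|^2\le\Omega\|q\|_\circ^2$. Together with \eqref{Omb} and \eqref{iso}, this gives $\|xT_q^\pm\|\le CL\|q\|_\circ$. The Fourier transform of $xT_q^\pm$ is $i(q\phi^\circ e^{\pm a\lambda/2})'$, and $\phi^\circ e^{\pm a\lambda/2}$ has a bounded logarithmic derivative. The first inequality follows.

On the lines $|\operatorname{Im}z|=a/2+1/n$, every factor of $B_j$ has modulus at most $\tan(\pi/4+b/n)\le1+C/n$. So each $T_j$ has $L^2$ norm at most $C$ on these lines, and $T_q$ has norm at most $C\sqrt n\|q\|_\circ$. Plancherel's theorem gives the second inequality.

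\emph{The projection.} For signs $s,t$, let $P_{st}$ be the operator with kernel $\sum_jT_j^s(x)\overline{T_j^t(y)}$. By \eqref{iso},
\[
\Pi^\circ=\sum_{s,t}m_s(D)P_{st}\,m_t(D).
\]
Write $Q=Q_++Q_-$, where $Q_\pm=\Op(1_{\cR\cap\{\pm\lambda>0\}})$. By \eqref{CD} and \eqref{bdry}, the kernels of $P_{+-}$ and $P_{-+}$ are bounded by $2k(x-y)$, while
\[
P_{++}(x,y)=\frac{b\,(e^{i(\Psi(x)-\Psi(y))}-1)}{2\pi i\sinh b(x-y)},\qquad
Q_+(x,y)=\frac{e^{i\Omega(x)(x-y)}-1}{2\pi i(x-y)} .
\]
Since $|\Psi''|\le Cn$, these two kernels differ by at most $C\min(n|x-y|,|x-y|^{-1})$. The square of this bound has integral $C\sqrt n$ in $y$.

We use these estimates for $|x|\le L$. For each of the kernels above, the integral of its squared modulus in $y$ is at most $\Omega(x)/(2\pi)$; for $P_{st}$ this follows from \eqref{iso} and \eqref{bdry}. So the range $|x|>L$ contributes $O(1)$, and
\[
\|P_{+-}\|_{\HS}^2+\|P_{-+}\|_{\HS}^2+\|P_{++}-Q_+\|_{\HS}^2\le CL\sqrt n .
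\]

The function $1-m_+$ decays exponentially on $(0,\infty)$, so $\|Q_+(1-m_+(D))\|_{\HS}^2\le CL$ by \eqref{op}. Hence $P_{++}(1-m_+(D))$ and its adjoint $(1-m_+(D))P_{++}$ have squared norm at most $CL\sqrt n$. The same bound follows for $m_+(D)P_{++}m_+(D)-Q_+$. The term $P_{--}$ is symmetric.
\end{proof}

The second inequality in \eqref{bern} implies that, for every fixed $k$ and all large $n$,
\begin{equation}\label{tail}
\int_{|\lambda|>n\log^2n}|\lambda|^k|q|^2\phi^\circ\dd\lambda\le n^{-k}\|q\|_\circ^2,\qquad q\in E .
\end{equation}
The next two proofs pass from $\phi^\circ$ to $\phi$. Both use the fact that $E$ is closed under differentiation, so that $\|q^{(k)}\|_\circ\le(CL)^k\|q\|_\circ$.

\begin{lem}\label{Lapr}
For fixed integers $j,k\ge0$, uniformly in $q\in E$,
\[
\sup_{|\lambda|\le1}|q^{(j)}(\lambda)|^2+\int(1+|\lambda|/n)^k|q^{(j)}|^2\phi\dd\lambda\prec\int|q|^2\phi\dd\lambda .
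\]
\end{lem}
\begin{proof}
Let $\|q\|_*^2=\int|q|^2(1+|\lambda|)^\beta e^{-a|\lambda|}\dd\lambda$. By Hypothesis \ref{H1}, $\|q\|_*^2\le C\int|q|^2\phi$. By \eqref{tail}, $n^{-C}\|q\|_\circ\le\|q\|_*\le n^C\|q\|_\circ$ on $E$. Hence $\|q^{(r)}\|_*\le n^{C}(CL)^r\|q\|_*$, with $C$ independent of $r$.

On a unit interval $I$, for $0<t\le1$, we have the interpolation inequality
\[
\|q'\|_{L^2(I)}\le C_r\big(t^{-1}\|q\|_{L^2(I)}+t^{r-1}\|q^{(r)}\|_{L^2(I)}\big).
\]
The weight in $\|\cdot\|_*$ varies by a bounded factor on unit intervals, so the same inequality holds for $\|\cdot\|_*$. Take $t=n^{-\epsilon}$ and $r$ large. This gives $\|q'\|_*\prec\|q\|_*$, and by iteration $\|q^{(j)}\|_*\prec\|q\|_*$.

Sobolev's inequality now bounds the supremum. By Hypothesis \ref{H1}(ii), it also bounds the integral over $[-1,1]$. On $1\le|\lambda|\le n\log^2n$ we have $(1+|\lambda|/n)^k\prec1$, and $\phi$ is comparable to the weight of $\|\cdot\|_*$. The remaining range is covered by \eqref{tail}.
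\end{proof}

Put $\beta_*=\max_\Theta|\beta|$ and $\eta=1/(16(\beta_*+2))\le1/32$.

\begin{proposition}\label{P1}
$\|\Pi_\theta-Q\|_{\HS}^2\le Cn^{1-\eta}$.
\end{proposition}
\begin{proof}
We have $\cE_\theta=w(D)\cE^\circ$, where $w=(\phi/(\kappa n^\beta\phi^\circ))^{1/2}$. We compare $w$ with
\[
\bar w(\lambda)=\big(\langle|\lambda|/n\rangle_{n^{-2\eta}}^{n^{2\eta}}\big)^{\beta/2},
\qquad\text{for which}\quad\bar w\ge n^{-1/16},\quad|\bar w|_n\le Cn^{1/16}.
\]
For $n^{1-2\eta}\le|\lambda|\le n^{1+2\eta}$, Hypothesis \ref{H1}(i) gives $|w-\bar w|\le C\bar w/|\lambda|\le Cn^{-15/16}$. Higher frequencies are negligible by \eqref{tail}.

We remove the lower frequencies by linear constraints. Let $E_1$ consist of the $q\in E$ that vanish at all points of $n^{-\eta}\mathbb Z$ of modulus at most $n^{1-2\eta}+2$. Its codimension in $E$ is at most $Cn^{1-\eta}$. Let $I$ be a unit interval that meets $\{|\lambda|\le n^{1-2\eta}\}$. For $q\in E_1$, Rolle's theorem (for the real and imaginary parts) and Sobolev's inequality give
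\[
\sup_I|q|\le C_rn^{-\eta r}\big(\|q^{(r)}\|_{L^2(I)}+\|q^{(r+1)}\|_{L^2(I)}\big).
\]
Also $\int_I(w^2+\bar w^2)\phi^\circ\le n^C\min_I\phi^\circ$. Sum over such intervals with integer endpoints, use the bound on $\|q^{(r)}\|_\circ$, and take $r$ large. Combining the three frequency ranges, we obtain
\begin{equation}\label{wbar}
\|(w-\bar w)(D)u\|\le n^{-1/2}\|u\|\qquad\text{for }\hat u\in\sqrt{\phi^\circ}E_1 .
\end{equation}

By Lemmas \ref{Lcomm} and \ref{Lref}, $\|(1-\Pi^\circ)\bar w(D)\Pi^\circ\|_{\HS}^2\prec n^{5/8}$. So this operator has $O_\prec(n^{7/8})$ singular values larger than $n^{-1/8}$. Together with \eqref{wbar}, this yields a subspace of $\cE^\circ$ of codimension at most $Cn^{1-\eta}$ on which
\[
\|(1-\Pi^\circ)w(D)u\|\le2n^{-1/8}\|u\|,\qquad\|w(D)u\|\ge\tfrac12n^{-1/16}\|u\| .
\]
Its image under $w(D)$ has the same codimension in $\cE_\theta$, and $1-\Pi^\circ$ has norm at most $4n^{-1/16}$ on that image. Since both projections have rank $n$,
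\[
\|\Pi_\theta-\Pi^\circ\|_{\HS}^2=2\|(1-\Pi^\circ)\Pi_\theta\|_{\HS}^2\le32n^{7/8}+Cn^{1-\eta}.
\]
Lemma \ref{Lref} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $\Pi=\Pi_\theta$. We first express the derivatives of $\bV_\theta$ as operators on $\cE_\theta$.

In \eqref{U} we have $\partial q/\partial\gamma=iq'$. Suppose that $\gamma\not\equiv0$, and let $u=U_\theta z$. By Hypothesis \ref{H1}(iii),
\[
\widehat{xu}=iq'\sqrt{f_\theta}+\tfrac i2(\log\phi)'\,\hat u .
\]
So $\|x\Pi\|\prec1$ by Lemma \ref{Lapr}. The last term contributes nothing to the real part of $\langle xu,u\rangle$, so the derivative of $\|u\|^2$ in $\gamma$ is $2\langle xu,u\rangle$. In all cases, therefore, the isometry $U_\theta\bV_\theta^{-1/2}$ carries $\bV_\theta^{-1/2}(\partial_k\bV_\theta)\bV_\theta^{-1/2}$ to
\[
A_k=\Pi\big((\partial_k\log f_\theta)(D)+2(\partial_k\gamma)x\big)\Pi ,
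\]
defined through its quadratic form. Hence $(\bI_n)_{kl}=\frac12\langle A_k,A_l\rangle_{\HS}$.

Write $A\approx A'$ if $\|A-A'\|_{\HS}^2\prec n^{1-\eta/3}$. We claim that
\begin{equation}\label{score}
A_k\approx\Op(1_{\cR}\,\partial_kS_\theta),\qquad k=1,2,3 .
\end{equation}
For $k=1$ this is Proposition \ref{P1}. Let $g_2=\log_+|\lambda|$ and $g_3=-|\lambda|/n$.

\emph{Replacing $\partial_k\log f_\theta$ by $g_k$.} On $|\lambda|\ge1$ the difference is $O(1/|\lambda|)$. Its contribution is $\approx0$, since $\|Q(1+|D|)^{-1}\|_{\HS}^2\le CL$ and $\Pi\approx Q$. For $|\lambda|\leq1$, let $(q_j)$ be an orthonormal basis of $E$ in $L^2(\phi\dd\lambda)$. Lemma \ref{Lapr} gives $\sum_j|q_j(\lambda)|^2\prec1$ on $[-1,1]$. By Hypothesis \ref{H1}(ii), the contribution of $[-1,1]$ has trace norm at most
\[
\int_{-1}^1|\partial_k\log f_\theta-g_k|\sum_j|q_j|^2\phi\dd\lambda\prec1 .
\]

\emph{The multipliers.} Let $g$ be $g_2$ or $g_3$. Then $\|g(D)\Pi\|\prec1$ by Lemma \ref{Lapr}. Put $\bar g(\lambda)=g(\langle|\lambda|\rangle_{n^{1-\eta/3}}^{C_1n})$, so that $\|\bar g\|_\infty\prec1$ and $|\bar g|_n\prec n^{\eta/3}$. Let $\chi$ be the indicator of $|\lambda|\notin[n^{1-\eta/3},C_1n]$. By \eqref{Omb}, $Q\chi(D)\approx0$, and so $\Pi\chi(D)\approx0$. Omitting the argument $D$, we have
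\[
\Pi g\Pi-Qg=\Pi\chi\,(g-\bar g)\Pi+\Pi[\bar g,\Pi]+(\Pi-Q)\bar g+Q(\bar g-g).
\]
The first term is $\approx0$ by the bounds just stated. The second and third are $\approx0$ by Lemma \ref{Lcomm} and Proposition \ref{P1}, and the fourth by \eqref{op}. We may also replace $\log_+|\lambda|$ by $\log|\lambda|$ in $Qg_2(D)$, because
\[
\iint_{\cR\cap\{|\lambda|\le1\}}\log^2|\lambda|\dd x\dd\lambda\le C\int\min(1,\sqrt\Omega)\dd x\le CL .
\]

\emph{The position operator.} When $\gamma\not\equiv0$, the same estimates apply to
\[
\Pi x\Pi-xQ=\Pi(x-\bar x)\,1_{|x|>L}\Pi+[\Pi,\bar x]\Pi+\bar x(\Pi-Q)+(\bar x-x)Q .
\]
Here we use $\|\Pi(x-\bar x)\|\prec1$ and $1_{|x|>L}\Pi\approx1_{|x|>L}Q\approx0$. This proves \eqref{score}.

We have $\|A_k\|\prec1$, and so $\|A_k\|_{\HS}^2\prec n$. Now \eqref{op} and \eqref{score} give $\|\bI_n-\bJ_n\|\prec n^{1-\eta/6}$. By Lemma \ref{Lbox}, the theorem holds with $c=\eta/7$. We also obtain
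\begin{equation}\label{Iinv}
\|\bI_n^{-1}\|\prec n^{-1}.\qedhere
\end{equation}
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{sec5}

For $n>p$ a maximizer exists almost surely: maximize explicitly in $\mu$ and $v$, and use the compactness of $\Theta$. We first show that it is close to the true value, and then expand the likelihood.

\begin{lem}\label{Lder}
For every derivative $\partial^m$ in $\vartheta$ of order at most three,
$\|\bV_\vartheta^{-1/2}(\partial^m\bV_\vartheta)\bV_\vartheta^{-1/2}\|\prec1$.
In particular, there are positive integers $N=N_n\prec1$ such that, for all $\vartheta,\tilde\vartheta$,
\begin{equation}\label{lip}
\bV_{\tilde\vartheta}\le e^{N|\tilde\vartheta-\vartheta|}\,\bV_\vartheta .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{U} and $\partial q/\partial\gamma=iq'$, the form $z^*(\partial^m\bV_\vartheta)z$ is a sum, with bounded coefficients, of terms $\int q^{(j)}\overline{q^{(k)}}\,\partial^{r}f_\theta$ with $j+k+|r|\le3$. Hypothesis \ref{H1} gives $\int_{-1}^1|\partial^rf_\theta|\le Ce^v$, and
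\[
|\partial^rf_\theta|\le C(\log n+|\lambda|/n)^3f_\theta\qquad\text{for }|\lambda|\ge1 .
\]
Now apply Lemma \ref{Lapr}. Integrating the bound on the first derivatives along a segment gives \eqref{lip}.
\end{proof}

The next lemma separates parameter values globally. A small error at one parameter value can be exponentially large in the norm of another. We therefore use entire test functions whose norms can be computed at both values.

\begin{lem}\label{Lsep}
Let $d=|\tilde\vartheta-\vartheta|\ge n^{-\eta/4}$. After exchanging $\vartheta$ and $\tilde\vartheta$ if necessary, there is a subspace of $\R^n$ of dimension at least $n^{9/10}$ on which $z^\top\bV_{\tilde\vartheta}z\ge e^{cd/L}z^\top\bV_\vartheta z$.
\end{lem}
\begin{proof}
By Lemma \ref{Lbox} we may assume that $\Delta:=S_{\tilde\theta}-S_\theta\ge4t$ on a set $\cB'\subset\cB$ of area at least $c\Lambda$, where $t=cd/L$. For $\zeta=(x_0,\lambda_0)$ let
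\[
h_\zeta(x)=(\sqrt n/\pi)^{1/4}\exp\big(i\lambda_0x-\sqrt n(x-x_0)^2/2\big).
\]
Then $\|h_\zeta\|=1$, and $|\hat h_\zeta|^2/(2\pi)$ is the $N(\lambda_0,\sqrt n/2)$ density. By Plancherel's theorem, for every Hilbert--Schmidt operator $A$,
\begin{equation}\label{res}
\int_{\R^2}\|Ah_\zeta\|^2\dd\zeta=2\pi\|A\|_{\HS}^2 .
\end{equation}

Fix $\zeta\in\cB'$, and put $r_\theta(\lambda)=e^v\lambda_0^\beta e^{-a\lambda}/f_\theta(\lambda)$. Hypothesis \ref{H1} gives
\begin{equation}\label{r}
r_\theta=1+O\Big(\frac{1+|\lambda-\lambda_0|}\Lambda\Big)\ \text{ if }|\lambda-\lambda_0|\le\frac\Lambda2,\qquad r_\theta\le e^{C|\lambda-\lambda_0|}\ \text{ otherwise}.
\end{equation}
Define $g$ by $\hat g=\sqrt{r_\theta}\,\hat h_\zeta$. Then $\|g-h_\zeta\|\prec n^{-3/4}$. The function
\[
G=\sqrt{f_\theta}\,\hat g=(e^v\lambda_0^\beta)^{1/2}e^{-a\lambda/2}\hat h_\zeta
\]
is entire, with Gaussian decay on horizontal lines. Let $\tau=\tilde\gamma-\gamma$. Shifting the contour in \eqref{interp} shows that
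\[
y:=U_\theta^*g=U_{\tilde\theta}^*\,g_1,\qquad\text{where }\hat g_1(\lambda)=G(\lambda-i\tau)\big/\sqrt{f_{\tilde\theta}(\lambda)} .
\]
With $s=\tilde a-a$, direct computation gives
\[
|\hat g_1(\lambda)|^2=e^{-\Delta(\zeta)+\tau^2/\sqrt n}\,e^{s(\lambda-\lambda_0)}\,r_{\tilde\theta}(\lambda)\,|\hat h_\zeta(\lambda)|^2 .
\]
The factor $e^{s(\lambda-\lambda_0)}$ shifts the mean of the normal density by $s\sqrt n/2$ and multiplies its mass by $e^{s^2\sqrt n/4}$. The numbers $s$ and $\tau$ are bounded, and $s^2\le Cd/n$. So \eqref{r} yields
\[
\log\|g_1\|^2=-\Delta(\zeta)+O_\prec\big((1+d)n^{-1/2}\big)\le-2t .
\]
By \eqref{interp}, $y^*\bV_\vartheta^{-1}y=\|\Pi_\theta g\|^2$ and $y^*\bV_{\tilde\vartheta}^{-1}y\le e^{-2t}$.

Let $m$ be the number of eigenvalues of $\bV_\vartheta^{1/2}\bV_{\tilde\vartheta}^{-1}\bV_\vartheta^{1/2}$ that are at most $e^{-t}$. Let $P_m$ be the corresponding spectral projection, carried to $\cE_\theta$ by the isometry $U_\theta\bV_\theta^{-1/2}$. This isometry sends $\bV_\theta^{-1/2}y$ to $\Pi_\theta g$, so
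\begin{equation}\label{split}
\|\Pi_\theta g\|^2\le\|P_mg\|^2+e^{t}\,y^*\bV_{\tilde\vartheta}^{-1}y\le\|P_mg\|^2+e^{-t}.
\end{equation}

By \eqref{box}, $|Qh_\zeta-h_\zeta|\le\int_{|\lambda|\ge3\Lambda}|\hat h_\zeta|$ on $[x_*-2,x_*+2]$. Outside this interval $h_\zeta$ has $L^2$ norm at most $Ce^{-\sqrt n/2}$, and $\|Q\|\le\sqrt n$. Hence $|\langle Qh_\zeta,h_\zeta\rangle-1|\le1/n$. Since $\|\Pi_\theta h_\zeta\|^2=\langle\Pi_\theta h_\zeta,h_\zeta\rangle$, inequality \eqref{split} gives
\[
\|P_mh_\zeta\|^2\ge1-e^{-t}-n^{-1/2}-\|(\Pi_\theta-Q)h_\zeta\| .
\]
Integrate over $\cB'$. By \eqref{res}, the Cauchy--Schwarz inequality and Proposition \ref{P1},
\[
2\pi m\ge c\Lambda(1-e^{-t}-n^{-1/2})-Cn^{1-\eta/2}\ge cL^{-2}n^{1-\eta/4}.
\]
Thus $m\ge n^{9/10}$. The matrix $\bV_\vartheta^{-1}\bV_{\tilde\vartheta}$ has $m$ eigenvalues that are at least $e^t$, which is the assertion.
\end{proof}

From now on $(\mu_0,\vartheta_0)$ is the true value, and $\ell(\vartheta)=\max_\mu\mathcal L_n(\mu,\vartheta)$.

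\begin{lem}\label{Lloc}
$P(|\hat\vartheta_n-\vartheta_0|>2n^{-\eta/4})\le e^{-\sqrt n/4}$.
\end{lem}
\begin{proof}
We use the classical argument by bracketing and Hellinger affinity. Let the columns of $\bW$ be a basis of $\ker\bF^\top$, and let $p_\vartheta$ be the $N(0,\bW^\top\bV_\vartheta\bW)$ density. The restricted likelihood identity \cite{Har} states that
\[
\ell(\vartheta)=\log p_\vartheta(\bW^\top\bY)+\tfrac12\log\det(\bF^\top\bV_\vartheta^{-1}\bF)+\text{const}.
\]

Let $d=|\vartheta-\vartheta_0|\ge n^{-\eta/4}$. By \eqref{lip}, the determinant term differs from its value at $\vartheta_0$ by at most $pNd/2$. The subspace of Lemma \ref{Lsep} meets $\ker\bF^\top$ in dimension at least $n^{9/10}-p$. So \eqref{aff} gives
\[
-\log\int\sqrt{p_\vartheta p_{\vartheta_0}}\ge cn^{9/10}L^{-2}\min(d,d^2)\ge\sqrt n\,(1+d).
\]
Markov's inequality for $(p_\vartheta/p_{\vartheta_0})^{1/2}$ now yields
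\begin{equation}\label{onept}
P\big(\ell(\vartheta)\ge\ell(\vartheta_0)-1\big)\le e^{-\sqrt n(1+d)/2}.
\end{equation}

Consider the points of the grid $\vartheta_0+n^{-2}\mathbb Z^3$ that lie in the parameter set. Given any $\vartheta$, choose such a point within $2n^{-2}$ of it, and increase its first coordinate by $2Nn^{-2}$. By \eqref{lip}, the resulting grid point $\vartheta^+$ satisfies
\[
\bV_\vartheta\le\bV_{\vartheta^+}\le e^{4N/n^2}\bV_\vartheta,\qquad\text{and hence}\qquad\ell(\vartheta)\le\ell(\vartheta^+)+1 .
\]
So on the event in the lemma, the event in \eqref{onept} occurs at some grid point with $d\ge n^{-\eta/4}$. The sum of the bounds \eqref{onept} over the grid is at most $Cn^6e^{-\sqrt n/2}$.
\end{proof}

We now whiten the data. With $\bV_0=\bV_{\vartheta_0}$, put
\[
\varepsilon=\bV_0^{-1/2}(\bY-\bF\mu_0),\qquad V=\bV_0^{-1/2}\bV_\vartheta\bV_0^{-1/2},\qquad F=\bV_0^{-1/2}\bF\bM_n^{-1/2}.
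\]
Then $\varepsilon\sim N_n(0,\mathrm{Id})$ and $F^\top F=\mathrm{Id}$. Define
\[
\ell_*=-\tfrac12\log\det V-\tfrac12\varepsilon^\top V^{-1}\varepsilon,\qquad\mathsf b=F^\top V^{-1}\varepsilon,\qquad\mathsf m=F^\top V^{-1}F .
\]
Up to an additive constant,
\begin{equation}\label{white}
\mathcal L_n(\mu_0+\bM_n^{-1/2}h_1,\vartheta)=\ell_*+h_1^\top\mathsf b-\tfrac12h_1^\top\mathsf mh_1,\qquad\ell=\ell_*+\tfrac12\mathsf b^\top\mathsf m^{-1}\mathsf b .
\end{equation}
The normalized score is $\Xi_n=(F^\top\varepsilon,\ \bI_n^{-1/2}\nabla\ell_*(\vartheta_0))$. It is centred and has identity covariance.

\begin{lem}\label{Lexp}
$|\hat\vartheta_n-\vartheta_0|\prec n^{-1/2}$ and $|W_n-\Xi_n|\prec n^{-1/2}$.
\end{lem}
\begin{proof}
The ball $|\vartheta-\vartheta_0|\le2n^{-\eta/4}$ is interior to the parameter set. On this ball, Lemma \ref{Lder} shows that the eigenvalues of $V$ and $\mathsf m$ lie in $[1/2,2]$, and that their derivatives up to order three have norm $\prec1$. Also $|\varepsilon|^2\prec n$. So, uniformly on the ball, the third derivatives of $\ell$ and $\ell_*$ are $\prec n$, and the second derivatives of $\mathsf b$ are $\prec\sqrt n$.

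At $\vartheta_0$, the vector $\mathsf b$ and its first two derivatives are centred Gaussian with variances $\prec1$, so they are $\prec1$. Using \eqref{hyper} and $\E\nabla^2\ell_*(\vartheta_0)=-\bI_n$, we get at $\vartheta_0$
\begin{equation}\label{ders}
|\nabla\ell_*|\prec\sqrt n,\qquad\|\nabla^2\ell_*+\bI_n\|\prec\sqrt n,\qquad|\nabla(\ell-\ell_*)|+\|\nabla^2(\ell-\ell_*)\|\prec1 .
\end{equation}

Let $\delta=\hat\vartheta_n-\vartheta_0$. Outside the event of Lemma \ref{Lloc} we have $\nabla\ell(\hat\vartheta_n)=0$. Taylor's formula then gives
\[
\bI_n\delta=\nabla\ell_*(\vartheta_0)+O_\prec\big(1+\sqrt n|\delta|+n|\delta|^2\big).
\]
By \eqref{Iinv} and $|\delta|\le2n^{-\eta/4}$, the last two terms can be absorbed into the left side. This gives $|\delta|\prec n^{-1/2}$. Substituting this bound back, we find
\[
\bI_n^{1/2}\delta=\bI_n^{-1/2}\nabla\ell_*(\vartheta_0)+O_\prec(n^{-1/2}).
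\]

Whenever $|\vartheta-\vartheta_0|\prec n^{-1/2}$, the derivative bounds above also give
\begin{equation}\label{bm}
\mathsf b(\vartheta)=F^\top\varepsilon+O_\prec(n^{-1/2}),\qquad\mathsf m(\vartheta)=\mathrm{Id}+O_\prec(n^{-1/2}).
\end{equation}
By \eqref{white}, $\bM_n^{1/2}(\hat\mu_n-\mu_0)=(\mathsf m^{-1}\mathsf b)(\hat\vartheta_n)$. This completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}(1).}
Apply Lemma \ref{Lexp}, the bound $|F^\top\varepsilon|\prec1$ and the Borel--Cantelli lemma. Recall that $\vartheta=(v,\beta,na)$ and $\sigma^2=e^v/\kappa(\beta,a)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T3}(2).}
At $\vartheta_0$ we have $\partial_k\ell_*=\frac12(\varepsilon^\top(\partial_kV)\varepsilon-\tr\partial_kV)$. So for $|u|=1$, the variable $u^\top\Xi_n$ has the form required in \eqref{stein}. By Lemma \ref{Lder} and \eqref{Iinv}, its matrix satisfies $\|A\|\prec n^{-1/2}$, uniformly in $u$. This proves the bound for $\Xi_n$. Lemma \ref{Lexp} transfers it to $W_n$, because $\Phi$ is Lipschitz. Convergence in law follows by the Cram\'er--Wold device. \qed

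\medskip
\noindent{\bf Proof of Theorem \ref{T3}(3).}
Put $\vartheta=\vartheta_0+\bI_n^{-1/2}h_2$. By \eqref{Iinv}, \eqref{ders} and the bound on the third derivatives,
\[
\ell_*(\vartheta)-\ell_*(\vartheta_0)=h_2^\top\bI_n^{-1/2}\nabla\ell_*(\vartheta_0)-\tfrac12|h_2|^2+O_\prec(n^{-1/2}),
\]
uniformly for bounded $h$. With \eqref{white} and \eqref{bm}, this gives the expansion with $\Xi_n$ in place of $W_n$. Lemma \ref{Lexp} allows the replacement. An estimator whose normalized error equals the central sequence up to $o_P(1)$ is regular and attains the convolution bound \cite[Chapter 8]{vdV}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T3}(4).}
Let $(x,\lambda)$ be uniform on $\cR$, which has area $2\pi n$. Then $\bJ_n=\frac n2\E[\nabla S_\theta\nabla S_\theta^\top]$. Put $\mathsf x_n=x-c_n$ and $\mathsf y_n=|\lambda|/n$, and let $\Sigma_n$ be the covariance matrix of
\[
\big(\log\mathsf y_n+2(\partial_\beta\gamma)\mathsf x_n,\ -\mathsf y_n+2(\partial_a\gamma)\mathsf x_n/n\big).
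\]
Since $\partial_1S_\theta=1$, the $(\beta,na)$ block of $\bJ_n^{-1}$ is $(2/n)\Sigma_n^{-1}$. The matrix $\Sigma$ is nonsingular because $1,\log y,y,x$ are linearly independent. By Theorem \ref{T2} and part (2), it remains to show that $\Sigma_n\to\Sigma$.

The pair $(\mathsf x_n,\mathsf y_n)$ has density $1/\pi$ on the region \eqref{limreg} formed with $\nu_n=n^{-1}\sum_j\delta_{x_j-c_n}$. By Scheff\'e's lemma it converges in total variation to $(\mathsf x,\mathsf y)$. We check uniform integrability.

The variable $\mathsf y_n$ is bounded. The law of $\mathsf x_n$ is the convolution of $\nu_n$ with the density $a^{-1}\sech(\pi x/a)$, so $\mathsf x_n^2$ is uniformly integrable. On $\{\mathsf y_n\ge e^{-|\mathsf x_n|}\}$ we have $\log^2\mathsf y_n\le C+\mathsf x_n^2$. On the set $\{0<y<e^{-|x|}\}$ the density is at most $1/\pi$, and $\log^2y$ is Lebesgue integrable. So $\log^2\mathsf y_n$ is uniformly integrable too, and $\Sigma_n\to\Sigma$. \qed

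\medskip
\noindent{\bf Proof of Corollary \ref{C1}.}
Hypothesis \ref{H1} holds by Theorem \ref{T1}(1), and Hypothesis \ref{H2} holds because $|\log t_j|=O(\log n)$. With $c_n=\log t_n$ we have $x_j-c_n=\alpha\log(j/n)$. So Theorem \ref{T3}(4) applies, with $\nu$ the image of the uniform law on $(0,1)$ under $s\mapsto\alpha\log s$. The limit law follows by the delta method from $K=-1-\beta$, $H=\pi/(2a)$ and $\partial_\beta\gamma=-H$.

Strong consistency follows from Theorem \ref{T3}(1). For $\hat\mu_n$ we also use the Cauchy--Schwarz inequality, which gives $\bM_n\ge t_n^2/(\sigma^2R(t_n,t_n))$. When $HK<1$ and $\delta_n$ is constant, this lower bound grows like a positive power of $n$. \qed

\end{document}
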